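\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Sample Complexity of Learning Graphical Games\\ to a Prescribed Accuracy, at Every Signal Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy joint actions are needed to learn the set of pure-strategy Nash equilibria (PSNE) of a polymatrix graphical game to a prescribed accuracy.
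The game has $n$ players, at most $k$ parents per player and $r$ equilibria, and the learner must misclassify fewer than $s$ joint actions.
We give sufficient and necessary numbers of samples that agree up to a constant factor in $n$, $k$, $r$, $s$, the signal level and the confidence.
The lower bound holds for $k\ge2$, $s\le cr$ and $r\le 2^{cn}$, where $c>0$ is an absolute constant.
At a constant signal level, $O(nk\log n/\eps)$ samples recover the PSNE set up to $\eps r$ errors, even for exponentially large $r$, and this is optimal once $\eps r\ge nk\log(en)$.
The earlier recovery guarantee for this class grows as $r^2$.
When the signal is weak, the factor $nk\log n$ becomes $nk(k+\log n)$.
The upper bound is attained by one estimator that knows neither $r$, $s$ nor the signal level.
\end{abstract}

\section{Introduction}

A Nash equilibrium \cite{Nash51} is a joint action from which no player wishes to deviate alone.
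In a large population, each player usually reacts to only some of the others.
Graphical games \cite{Kearns01} record these dependencies in a directed graph.

\paragraph{Algorithmic Game Theory and Applications.}
Many questions about such a population are questions about its set of equilibria.
For instance, Irfan and Ortiz \cite{Irfan14} use this set to define the most influential members of a legislature.

\paragraph{Learning Graphical Games.}
Payoffs are rarely observed, so the equilibria must be inferred from behavior.
Honorio and Ortiz \cite{Honorio15} proposed a model in which an observation is a uniformly random PSNE with probability $q$, and a uniformly random non-equilibrium otherwise.
The closest work to ours is that of Honorio \cite{Honorio16}, who studied maximum likelihood estimation (MLE) for polymatrix games in this model.
Theorem~3 there states that the MLE retains every true equilibrium after $O(kn\log^2n/\beta^2)$ samples for sparse graphs, and $O(n^2\log n/\beta^2)$ samples for dense graphs.
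Here $\beta\le q/(2r)$, where $r$ is the number of equilibria.
The guarantee is thus quadratic in $r$, which can be exponential in $n$.
The accompanying lower bound concerns a single equilibrium and an exponentially small $q$.

\paragraph{Contributions.}
We ask for an estimate that differs from the true PSNE set in fewer than $s$ joint actions.
Exact recovery is the case $s=1$, and relative error $\eps$ is the case $s=\eps r$.
Theorems~\ref{thm:suff} and~\ref{thm:nece} show that the sample complexity is the explicit quantity $m_\star$ of eq.\eqref{eq:rate}, up to a constant factor.
The table lists four special cases at constant confidence.
In it, $p_1$ and $p_0$ are the probabilities of one equilibrium and of one non-equilibrium, and $\eta_-=(p_1-p_0)^2/p_1$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $s=\eps r\ge nk\log(en)$ & $s=1$\\ \hline
constant $q$ & $\Theta(nk\log n/\eps)$ & $\Theta(r\min\{\log r,\,k\log(en/k)\})$\\
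$p_1\le 2p_0$ & $\Theta(nk(k+\log n)/(\eps r\eta_-))$ & $\Theta(n/\eta_-)$
\end{tabular}
\end{center}
The main case is the upper left one.
It holds for sparse, dense and intermediate graphs, does not depend on $r$, and has no $\log(1/\eps)$ factor.
The general formula has two terms, because the ways to lose $s$ equilibria can be far fewer than the ways to gain $s$ spurious ones.

\paragraph{Discussion.}
The log-likelihood bound of \cite[Lemma~2]{Honorio16} does not give these rates.
Adding $\eps r$ spurious equilibria raises the scaled loss used there by $O(\eps/n)$, so that bound needs order $kn^3\log^2n/\eps^2$ samples to exclude them in sparse graphs.
Ghoshal and Honorio \cite{Ghoshal16,Ghoshal17,Ghoshal18} gave polynomial-time methods with $O(\mathrm{poly}(k)\log n)$ samples, and lower bounds of $\Omega(k\log n)$.
Their exact recovery guarantees require separated payoffs, and their constants depend on the Hessian and the gradient of a logistic loss at the true game.
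We make no such assumptions, but our estimator is not computationally efficient.
Related noiseless problems, in which one sees uniform solutions of a Boolean formula, are studied in \cite{De15,Feng25}.

We build on several known ideas.
The estimator maximizes an excess mass \cite{Hartigan87,Polonik95}.
Arguments that use only the VC dimension lose a logarithm in problems of this kind, and for classification with halfspaces in Euclidean space the loss is real \cite{Massart06}.
We avoid it by combining Chow's uniqueness argument \cite{Chow61} with offset symmetrization \cite{Liang15,Zhivotovskiy18}.
The lower bound simulates circuits by games, as is common in hardness proofs \cite{Daskalakis09}.
Its circuits adapt Lupanov's shared tables \cite{Lupanov58}, the triangular systems of coin weighing \cite{Lindstrom65,Bshouty09}, and the rectangle systems behind lower bounds for $\eps$-nets and unions of halfspaces \cite{Pach13,Csikos18}.
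We prove the versions that we need.

\section{Graphical Games}

Write $[n]=\{1,\dots,n\}$.
Player $i\in[n]$ has an action set $A_i$ with $2\le|A_i|\le a$.
We treat $a$ as a constant, on which the asymptotic notation may depend.
Let $\A=A_1\times\dots\times A_n$ and $N=|\A|$.
In a \emph{polymatrix graphical game} $\G$, player $i$ has parents $\N(i)\subseteq[n]\setminus\{i\}$ and payoff
\[
u_i(x_i,\x_{\N(i)})=u_{ii}(x_i)+\sum_{j\in\N(i)}u_{ij}(x_i,x_j),
\]
with arbitrary real potentials $u_{ii}$ and $u_{ij}$.
Its PSNE set is
\[
\NE(\G)=\{\x\in\A \mid u_i(x_i,\x_{\N(i)})\ge u_i(b,\x_{\N(i)})\text{ for all }i\in[n],\ b\in A_i\}.
\]

\paragraph{Equivalence Classes.}
Two games with the same PSNE set generate the same data in the model below.
We therefore measure error by the size of the symmetric difference $\triangle$ of PSNE sets.

\paragraph{Main Assumptions.}
As in \cite{Honorio16}, the learner sees independent joint actions, with no payoffs and no labels saying which of them are equilibria.
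The graph is unknown.
Payoffs may have ties or arbitrarily small gaps.

\section{Learning Graphical Games}

Fix $1\le k\le n-1$.
Let $\HS$ be the class of polymatrix games with at most $k$ parents per player and $1\le|\NE(\G)|\le N-1$.
Let $\CS=\{\NE(\G)\mid\G\in\HS\}$.
We denote the true PSNE set by $C\in\CS$ and its size by $r$.
Given a signal level $q\in(r/N,\,1-1/(2N)]$, the data distribution $P$ gives mass
\[
p_1=\frac qr\ \text{ to each }\x\in C,\qquad p_0=\frac{1-q}{N-r}\ \text{ to each }\x\notin C.
\]
Put $\Delta=p_1-p_0>0$, and define two measures of information per joint action,
\[
\eta_-=\Delta^2/p_1,\qquad \eta_+=\Delta\log(p_1/p_0).
\]
We will often use the inequalities
\begin{equation}\label{eq:log}
\Delta/p_1\le\log(p_1/p_0)\le\Delta/p_0 .
\end{equation}
They imply $\eta_-\le\eta_+$, and also $\eta_+\le2\eta_-$ when $p_1\le2p_0$.

For an integer tolerance $1\le s\le r$, let $\bar s=\min\{\max\{s,n\},nk\}$ and
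\[
E_-=\min\Big\{s\log\frac{er}s,\ k\min\{s,n\}\log\frac{e\bar s}k\Big\},\qquad
E_+=n\min\{s,\ k(k+\log n)\}.
\]
These play the role of entropies for losing and for gaining $s$ equilibria.
Both are at least $1$.
For a failure probability $\delta\in(0,1)$, our rate is
\begin{equation}\label{eq:rate}
m_\star=\frac{E_-+\log(1/\delta)}{s\,\eta_-}+\frac{E_+}{s\,\eta_+}.
\end{equation}

To obtain the table, note that $\min\{s,nk\}\le E_-\le nk\log(en)$, so $E_+\le2nE_-$.
If $q\in(0,1)$ is fixed, $r\le\sqrt N$ and $n$ is large, then $\eta_-=\Theta(1/r)$ and $\eta_+=\Theta(n/r)$.
Hence $m_\star=\Theta(\frac rs(E_-+\log\frac1\delta))$.
If instead $p_1\le2p_0$, then $E_-=O(E_+)$ gives $m_\star=\Theta((E_++\log\frac1\delta)/(s\eta_-))$.

Our estimator splits a dataset of $2m$ joint actions into halves, with empirical distributions $\Ph$ and $\Ph'$.
Its first two steps choose a level $\tau$ between $p_0$ and $p_1$.
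Ties are broken arbitrarily.
\begin{enumerate}
\item For $i=0,\dots,\lceil\log_2N\rceil$, let $C_i$ maximize $\Ph(C')-|C'|/N$ over $C'\in\CS$ with $|C'|\le2^i$.
Such sets exist because every singleton is in $\CS$.
\item With $w_i=\log(8(i+1)^2/\delta)$, set
\[
\widehat p=\max_i\frac1{|C_i|}\Big(\sqrt{\Ph'(C_i)}-\sqrt{w_i/m}\Big)_+^2,\qquad \tau=\frac{\widehat p+1/N}2 .
\]
\item Output a game in $\HS$ whose PSNE set $\Ch$ maximizes $\Ph(C')-\tau|C'|$ over $C'\in\CS$.
\end{enumerate}

\section{Sufficient Samples for PSNE Recovery}

This section proves that $O(m_\star)$ samples suffice.

\paragraph{Number of PSNE Sets.}
We begin by showing that a game has few ways to reject a small part of any list of joint actions.
For a finite list $X$, possibly with repetitions, let $\mathcal B(X)$ be the family of distinct sublists $X\setminus C'$ with $C'\in\CS$.
Sublists are viewed as sets of positions.
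Define
\[
Z_X(\beta)=\sum_{B\in\mathcal B(X)}e^{-\beta|B|}.
\]
The following bound does not depend on the length of $X$.

\begin{lemma}[Number of PSNE sets]\label{lem:count}
For every list $X$ and every $\beta>0$,
\begin{equation}\label{eq:Z}
\log Z_X(\beta)\le a^2n\,\log\Big(1+\frac{(en/k)^k\,(1+2ak/\beta)^{ak}}{e^{\beta/2}-1}\Big).
\end{equation}
Moreover, $\log|\CS|=O(nk(k+\log n))$.
\end{lemma}

\begin{proof}
For a player $i$ and actions $b,b'\in A_i$, define the \emph{violation set}
\[
\{\x\mid x_i=b,\ \ell(\x)>0\},\qquad \ell(\x)=u_i(b',\x_{\N(i)})-u_i(b,\x_{\N(i)}).
\]
The complement of a PSNE set is the union of these at most $a^2n$ sets.

Fix $i,b,b'$ and a set $J$ of $k$ other players, and consider all games with $\N(i)\subseteq J$.
Then $\ell$ is affine in the at most $ak$ indicators $1[x_j=v]$, for $j\in J$ and $v\in A_j$.
Following Chow, we claim that the trace $B$ of the violation set on $X$ is determined by $|B|$ and the sums of these indicators over $B$.
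Suppose that another trace $B'$ has the same statistics, and let $\ell$ be the function defining $B$.
Then $\sum_B\ell=\sum_{B'}\ell$, so
\[
\sum_{B\setminus B'}\ell=\sum_{B'\setminus B}\ell .
\]
Every term on the left is positive, and no term on the right is.
Thus $B\subseteq B'$, and equality of sizes gives $B=B'$.

Letting $J$ vary, a triple $(i,b,b')$ has at most $(en/k)^k(t+1)^{ak}$ possible traces of size $t$.
Also,
\[
t+1\le\Big(1+\frac{2ak}\beta\Big)\Big(1+\frac{\beta t}{2ak}\Big)\le\Big(1+\frac{2ak}\beta\Big)e^{\beta t/(2ak)}.
\]
Hence, on any list, the sum of $e^{-\beta|B|}$ over the possible traces of one triple is at most the argument of the logarithm on the right of eq.\eqref{eq:Z}.

Now order the triples.
Every $B\in\mathcal B(X)$ is a disjoint union $B_1\cup B_2\cup\cdots$, where $B_j$ is a trace of the $j$th triple on the list $X\setminus(B_1\cup\dots\cup B_{j-1})$.
Summing over the last piece, then over the previous one, and so on, proves eq.\eqref{eq:Z}.

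Finally, given $i,b,J$, a violation set is determined by its trace on a list that has $x_i=b$ and contains each value of $\x_J$ once.
This list has length at most $a^k$.
A triple therefore has at most $(en/k)^k(a^k+1)^{ak+1}$ violation sets, which gives the bound on $|\CS|$.
\end{proof}

\paragraph{Generalization Bound.}
We now control lost and spurious equilibria separately.
Fix $\gamma=1/100$.

\begin{lemma}[Generalization bound]\label{lem:gen}
There is a constant $K=K(a)$ such that the following holds if $\Ph$ is formed from $m\ge Km_\star$ samples.
With probability at least $1-\delta/2$, every $C'\in\CS$ satisfies
\begin{align}
\Ph(C'\setminus C)&\le p_0|C'\setminus C|+\gamma\Delta(|C'\setminus C|+s),\label{eq:plus}\\
\Ph(C\setminus C')&\ge p_1|C\setminus C'|-\gamma\Delta(|C\setminus C'|+s).\label{eq:minus}
\end{align}
\end{lemma}

\begin{proof}
Let $\beta_+=\gamma^2m\eta_+/4$, $\beta_-=\gamma^2m\eta_-/2$ and $K'=\gamma^2K/4$.
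Since $\eta_+\ge\eta_-$, we have
\[
\beta_\pm s\ge K'(E_\pm+\log(1/\delta)).
\]
It suffices to bound the two failure probabilities by $e^{-\beta_\pm s+O(E_\pm)}$ for large $K$, with implied constants independent of $K$.

\emph{Spurious equilibria.}
Let $\lambda=\log(1+\gamma\Delta/(2p_0))$.
By concavity, $\lambda\ge\frac\gamma2\log(p_1/p_0)$, so $m\lambda\gamma\Delta/2\ge\beta_+$.
For $B\subseteq\A\setminus C$ put $Y_B=m\Ph(B)-m(p_0+\gamma\Delta)|B|$.
The binomial moment generating function and $e^\lambda-1\le\lambda e^\lambda$ give
\[
\log\E e^{\lambda Y_B}\le m|B|\big(p_0(e^\lambda-1)-\lambda(p_0+\gamma\Delta)\big)\le-m|B|\lambda\gamma\Delta/2\le-\beta_+|B|.
\]
If eq.\eqref{eq:plus} fails, then $\lambda Y_B>2\beta_+s$ for $B=C'\setminus C$.
By Markov's inequality and the union bound, this has probability at most
\[
e^{-2\beta_+s}\min\{|\CS|,\ (1+e^{-\beta_+})^N\}.
\]
If $E_+=ns$, then $\beta_+\ge K'n\ge\log N$, and the second term in the minimum is at most $e$.
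Otherwise, the first term is $e^{O(E_+)}$ by Lemma~\ref{lem:count}.

\emph{Lost equilibria.}
Let $g=\gamma\Delta/p_1$.
For $B\subseteq C$ put $Y_B=m(1-g)p_1|B|-m\Ph(B)$.
Since $e^{-g}\le1-g+g^2/2$,
\[
\log\E e^{gY_B}\le mp_1|B|\big(g(1-g)+e^{-g}-1\big)\le-\beta_-|B|.
\]
If eq.\eqref{eq:minus} fails, then $gY_B>2\beta_-s$ for $B=C\setminus C'$.
This has probability at most $e^{-2\beta_-s}Z$, where $Z=Z_C(\beta_-)$.

If $E_-=s\log(er/s)$, then $\log Z\le r\log(1+e^{-\beta_-})\le re^{-\beta_-}\le s\le E_-$, and we are done.
Assume therefore that $E_-$ equals the second term in its definition.
There are four cases.

(i) Let $s\le n$.
Then $\beta_-\ge K'k\log(en/k)$.
As $n\le(en/k)^k$, eq.\eqref{eq:Z} gives $\log Z\le1$ for large $K$.

(ii) Let $n<s\le nk$.
Then $E_-=nk\log(es/k)$ and $\beta_-\ge nk/s\ge1$.
Now eq.\eqref{eq:Z} gives $\log Z=O(nk\log(en/k)+nk\log(es/n))=O(E_-)$.

(iii) Let $s>nk$ and $p_1\le2p_0$.
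Then $\beta_-\ge\beta_+$ and $E_+\ge nk(k+\log n)/2$.
Thus $\log Z\le\log|\CS|\le\beta_+s\le\beta_-s$ for large $K$.

(iv) Let $s>nk$ and $p_1>2p_0$.
Then $E_-=nk\log(en)$ and $g\ge\gamma/2$.
Here we apply Lemma~\ref{lem:count} to the sample instead of $C$.
Let $\x^1,\dots,\x^m$ be the sample and $\tilde\x^1,\dots,\tilde\x^m$ an independent copy.
With maxima over $B\in\mathcal B(C)$, Jensen's inequality gives
\[
\E\max_Be^{gY_B/2}\le\E\max_B\prod_{j=1}^m\exp\Big(\frac g2\big((1-g)1[\tilde\x^j\in B]-1[\x^j\in B]\big)\Big).
\]
Swapping each pair $(\x^j,\tilde\x^j)$ independently with probability $1/2$ preserves the distribution.
Condition on the pairs, and let $X$ list those of the $2m$ points that lie in $C$.
The product depends on $B$ only through its trace on $X$, so we may bound the maximum by a sum over $\mathcal B(X)$.

For a fixed trace, average over the swaps.
A pair with no point in $B$ contributes $1$, and a pair with both points in $B$ contributes $e^{-g^2/2}$.
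A pair with exactly one contributes
\[
\tfrac12\big(e^{g(1-g)/2}+e^{-g/2}\big)=e^{-g^2/4}\cosh\big(\tfrac g2(1-\tfrac g2)\big)\le e^{-g^2/8}.
\]
Hence $\E\max_Be^{gY_B/2}\le\sup_XZ_X(\gamma^2/32)=e^{O(nk\log(en))}$ by eq.\eqref{eq:Z}.
Markov's inequality bounds the failure probability by $e^{-\beta_-s+O(E_-)}$.
\end{proof}

\paragraph{Sufficient Samples for PSNE Recovery.}
It remains to check that the estimator finds a suitable level $\tau$.

\begin{theorem}[Sufficient samples for PSNE recovery]\label{thm:suff}
There is a constant $K=K(a)$ with the following property.
Let $1\le k\le n-1$ and $\delta\in(0,1)$.
Let $C\in\CS$ have size $r\le N/2$, let $q$ be any signal level, and let $1\le s\le r$.
If $m\ge Km_\star$, then the estimator of Section~3, run on $2m$ samples, satisfies
\[
\P\big[\,|\Ch\triangle C|<s\,\big]\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:gen}.
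If $C'\in\CS$ and $\tau'\in\mathbb R$ satisfy $\Ph(C')-\tau'|C'|\ge\Ph(C)-\tau'r$, then eqs.\eqref{eq:plus} and \eqref{eq:minus} give
\begin{equation}\label{eq:basic}
(p_1-\tau')|C\setminus C'|+(\tau'-p_0)|C'\setminus C|\le\gamma\Delta(|C\triangle C'|+2s).
\end{equation}
Note that $1/N=p_0+\Delta r/N\in[p_0,p_0+\Delta/2]$.
Let $i=\lceil\log_2r\rceil$.
Then $C$ is feasible in the definition of $C_i$, and $|C_i|\le2r$.
Applying eq.\eqref{eq:basic} with $\tau'=1/N$ gives $|C\setminus C_i|\le10\gamma r=r/10$.
Therefore
\[
|C_i|\ge0.9r,\qquad \frac{P(C_i)}{|C_i|}=p_0+\Delta\frac{|C_i\cap C|}{|C_i|}\ge p_0+0.45\Delta .
\]

The sets $C_j$ are independent of $\Ph'$.
Relative entropy dominates squared Hellinger distance, so Chernoff's bound gives
\[
\P\Big[\big|\sqrt{\Ph'(C_j)}-\sqrt{P(C_j)}\big|>\sqrt{w_j/m}\Big]\le2e^{-w_j}.
\]
These probabilities sum to less than $\delta/2$.
Assume that none of the events occurs.
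Then $\widehat p\le\max_jP(C_j)/|C_j|\le p_1$.

For the other direction, $E_-\ge\min\{\log(er),\log(en)\}$ and $r\le a^n$ imply $w_i=O(E_-+\log(1/\delta))$.
Also $mr\eta_-\ge K(E_-+\log(1/\delta))$.
For large $K$ it follows that
\[
2\sqrt{\frac{w_i}{m|C_i|}}\le\frac{\sqrt{\eta_-}}{40}=\frac{0.05\Delta}{2\sqrt{p_1}}\le\sqrt{p_0+0.45\Delta}-\sqrt{p_0+0.4\Delta}.
\]
Thus $\widehat p\ge p_0+0.4\Delta$, and $\tau\in[p_0+\Delta/5,\ p_1-\Delta/4]$.
Finally, eq.\eqref{eq:basic} with $\tau'=\tau$ and $C'=\Ch$ gives $|\Ch\triangle C|/5\le\gamma(|\Ch\triangle C|+2s)$.
Hence $|\Ch\triangle C|\le2s/19<s$.
\end{proof}

\paragraph{Remark.}
The MLE over games with exactly $r$ equilibria maximizes $\Ph(C')$ among them.
It satisfies the hypothesis of eq.\eqref{eq:basic} with $\tau'=(p_0+p_1)/2$, so it also succeeds with $O(m_\star)$ samples, for every $r<N$.
Moreover, Lemma~\ref{lem:gen} uses only that $P(\x)\ge p_1$ on $C$ and $P(\x)\le p_0$ off $C$.
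This last guarantee therefore extends to every distribution with such a gap.

\section{Necessary Samples for PSNE Recovery}

This section proves that $\Omega(m_\star)$ samples are necessary when $k\ge2$.
We first build the hard instances as circuits, and then turn them into games.

A \emph{circuit} is a sequence of bits, each an input or a gate.
A gate has value $1[\ell>0]$, where $\ell$ is affine in at most $k$ earlier bits.
Some gates are \emph{marked}.
A \emph{solution} is a consistent assignment of all bits in which every marked gate is $0$.
An input assignment that does not extend to a solution is \emph{rejected}.

Fix a small absolute constant $c_0\le1/24$.
Let $n_0$ and $k_0$ be the largest powers of two that are at most $c_0n$ and $\max\{1,c_0k\}$, respectively.
We assume that $n$ is large enough that $n_0\ge4$.
Then $k_0\le n_0$ and $k_0\le k-1$.
If $k_0\ge2$, then also $12k_0\le k-1$.
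The constants in the size bounds $O(n_0)$ below do not depend on $c_0$.

A \emph{template} is a family of circuits on the same $O(n_0)$ bits, with the same inputs and marks, whose gates are of two kinds.
\begin{itemize}
\item A \emph{fixed} gate is unmarked, is the same in all members, and reads only inputs and fixed gates.
\item A \emph{variable} gate has value $\xi\wedge1[\ell>0]$.
Its \emph{guard} $\xi$ is a fixed gate, the same in all members.
The function $\ell$ depends on the member, and is affine in at most $k-1$ inputs and fixed gates.
\end{itemize}
A variable gate is a gate, since it equals $1[\ell-\lambda(1-\xi)>0]$ for large $\lambda$.

We use three elementary facts about gates with two arguments.
If $\log_2M$ bits encode $z\in[M]$, then all the indicators $1[z=z']$ together cost $O(M)$ gates.
Any Boolean function of $z$ costs $O(M)$ more.
Comparing an $n_0$-bit number with a constant costs $O(n_0)$ gates.

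\paragraph{Storing a Table in One Gate.}
For a power of two $d\le k_0$, let $W_d$ be the largest power of two with $W_d^4\le\max\{16n_0/k_0,\ d\}$.
Then
\begin{equation}\label{eq:W}
W_d\ge2,\qquad W_d^4\le16n_0,\qquad \log W_d\ge\tfrac1{16}\log(16n_0d/k_0)=\Omega(\log(end/k)).
\end{equation}

\begin{lemma}[Table lookup]\label{lem:lookup}
Let $d,W,M$ be powers of two and $h\ge1$ an integer, with $dh\le k_0$, $2\le W\le W_d$ and $M\le W^3$.
Let the inputs encode $j\in[d]$ and $z_1,\dots,z_h\in[M]$.
To each $z\in[M]$ attach a nonempty interval $I(z)=\{\alpha(z),\dots,\omega(z)\}\subseteq[W]$.
Assume that $h=1$ or that all the intervals are singletons.
There is a circuit of $O(n_0)$ bits such that, for every $f:[d]\to[W]^h$, the condition
\begin{equation}\label{eq:lookup}
f(j)_i\in I(z_i)\quad\text{for all }i\in[h]
\end{equation}
is equivalent to $\ell>0$ for some $\ell$ that is affine in at most $k-1$ of its gates.
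\end{lemma}

\begin{proof}
We have $hW^4\le16n_0$, so the indicators of $j$ and of all the $z_i$ cost $O(n_0)$ bits.

Suppose first that $W^4\le16n_0/k_0$.
We store $f$ in the choice of parents.
Build the gates $\chi_{j',i,v}=1[j=j',\ v\in I(z_i)]$ for all $j'\in[d]$, $i\in[h]$ and $v\in[W]$.
Their cost is $O(hWM+dhW)=O(n_0)$.
Take $\ell=\sum_{j',i}\chi_{j',i,f(j')_i}-h+1/2$, which reads $dh\le k-1$ gates.

Otherwise $W^4\le d$, so $k_0\ge16$.
We store $f$ in the weights.
Let $L=1+\log_2d$, and choose distinct sets $F_1,\dots,F_d\subseteq[L]$ of size at least $L/2$.
Let $\rho_j$ number the subsets of $F_j$ from $1$ to $2^{|F_j|}$, and note that $2^{|F_j|}\ge\sqrt d\ge W^2$.
Let $y\in[W^2]$ be a function of one $z_i$.
For $R\subseteq[L]$ define
\[
\phi_R=(-1)^{|R\cap F_j|}\,1[\rho_j(R\cap F_j)\le y].
\]
The positive and negative parts of $\phi_R$ each compare $y$ with a function of $j$.
Each is therefore one gate, reading the $d+M\le2k_0$ indicators of $j$ and $z_i$.
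For $j'\in[d]$, consider the following linear form in these $4d$ gates:
\[
\psi_{j'}=2^{|F_{j'}|-L}\sum_{R\subseteq[L]}(-1)^{|R\cap F_{j'}|}\phi_R .
\]
If $j'=j$, the signs cancel and $\psi_{j'}=y$.
If $F_{j'}\not\subseteq F_j$, then toggling in $R$ an element of $F_{j'}\setminus F_j$ negates the summand, so $\psi_{j'}=0$.
All remaining $j'$ have $|F_{j'}|<|F_j|$.
Hence, for any $\kappa:[d]\to\mathbb R$ and any input,
\begin{equation}\label{eq:mult}
\sum_{j'\in[d]}\lambda^{|F_{j'}|}\kappa(j')\psi_{j'}=\lambda^{|F_j|}\big(\kappa(j)y+o(1)\big)\qquad\text{as }\lambda\to\infty .
\end{equation}

By the assumption on the intervals, eq.\eqref{eq:lookup} holds exactly when the integer
\[
Q=\sum_{i\in[h]}\big(f(j)_i-\alpha(z_i)\big)\big(f(j)_i-\omega(z_i)\big)
\]
is at most $0$.
Now $1/2-Q$ is a sum of $3h$ terms $\kappa(j)y$, where $y$ is $1$, $\alpha(z_i)+\omega(z_i)$ or $\alpha(z_i)\omega(z_i)$.
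These values lie in $[W^2]$ and do not depend on $f$.
Adding the corresponding forms of eq.\eqref{eq:mult} gives $\ell=\lambda^{|F_j|}(1/2-Q+o(1))$, which reads $12dh\le k-1$ gates.
There are finitely many inputs, so a large $\lambda$ gives the correct sign on all of them.
\end{proof}

\paragraph{Losing Equilibria.}
A \emph{$(t,T)$-removal template} has $tT$ input assignments, and all its variable gates are marked.
Each member rejects exactly $t$ assignments, and at least $T^{t/2}$ different rejected sets occur.
Since the variable gates vanish in every solution, an accepted assignment gives the same solution in all members that accept it.

\begin{lemma}[Removal templates]\label{lem:remove}
For every integer $s\ge1$ and power of two $T_0\ge2$, there is a $(t,T)$-removal template with $1\le t\le s$, $2\le T\le T_0$ and
\[
t\log T=\Omega\big(\min\{s\log T_0,\ k\min\{s,n\}\log(e\bar s/k)\}\big).
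\]
\end{lemma}

\begin{proof}
\emph{Case $s\le n_0k_0$.}
Let $t$ be the largest power of two that is at most $s$.
Set $G=\min\{t,n_0\}$, $d=t/G\le k_0$ and $W=\min\{W_d,T_0\}$.
Let $h$ be the largest integer with $dh\le k_0$ and $W^h\le T_0$, and let $T=W^h$.

The inputs encode $g\in[G]$, $j\in[d]$ and $z\in[W]^h$.
For each $g'\in[G]$, use one marked variable gate with guard $1[g=g']$ and condition $z=f_{g'}(j)$.
Lemma~\ref{lem:lookup} with singleton intervals allows an arbitrary $f_{g'}:[d]\to[W]^h$, and its gates are shared by all $g'$.
Exactly one freely chosen $z$ is rejected for each $(g,j)$, so $T^t$ rejected sets occur.
The choice of $h$ gives
\[
t\log T\ge\tfrac12\min\{t\log T_0,\ Gk_0\log W_d\}.
\]
The claim follows from eq.\eqref{eq:W}, since $G=\Omega(\min\{s,n\})$ and $nd\ge\max\{n,t\}\ge\bar s/2$.

\emph{Case $s>n_0k_0$.}
Let $d=k_0$ and $T=\min\{W_d,T_0\}$.
Let $H$ be the largest power of two with $H\le s/(n_0k_0)$ and $T^H\le W_d$.
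Set $W=T^H$, $G=n_0/W$ and $t=n_0k_0H$.
Here $W\le n_0$ by eq.\eqref{eq:W}.

The inputs encode $g\in[G]$, $j\in[d]$ and
\[
z=(i,\ v_1,\dots,v_i,\ u_i,\dots,u_H)\in[H]\times[T]^{H+1}.
\]
Thus $z$ takes $M=HTW\le W^3$ values, and there are $tT$ input assignments.
Identify $[W]$ with $[T]^H$ in lexicographic order, and let $I(z)$ be the interval of words with prefix $v_{\le i}$.
For each of the $n_0$ pairs $(g',u')\in[G]\times[T]^H$, use one marked variable gate with
\[
\text{guard }\ 1[g=g',\ u_{\ge i}=u'_{\ge i}]\qquad\text{and condition }\ f_{g',u'}(j)\in I(z).
\]
Lemma~\ref{lem:lookup} with $h=1$ allows an arbitrary $f_{g',u'}:[d]\to[T]^H$.
The guards cost $O(WM+GW)=O(n_0)$ gates.

We choose these functions by routing through a butterfly network.
For each of the $t/T$ tuples $(g,j,i,v_{<i},u_{>i})$, choose a permutation $\pi_{g,j,i,v_{<i},u_{>i}}$ of $[T]$.
Define $f_{g,u}(j)=v$ by setting, for $i=1,\dots,H$ in turn,
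\begin{equation}\label{eq:route}
v_i=\pi_{g,j,i,v_{<i},u_{>i}}(u_i).
\end{equation}
We claim that the input $(g,j,i,v_{\le i},u_{\ge i})$ is rejected exactly when it satisfies eq.\eqref{eq:route}.
Necessity is immediate.
For sufficiency, invert the permutations at levels $i-1,\dots,1$ in turn to find $u_{i-1},\dots,u_1$.
The word $f_{g,u}(j)$ then has prefix $v_{\le i}$, so the gate $(g,u)$ equals $1$.

Hence exactly $t$ inputs are rejected, and they determine the permutations.
The number of rejected sets is $(T!)^{t/T}\ge T^{t/2}$.
Finally, the choices of $T$ and $H$ give
\[
t\log T\ge\tfrac12\min\{s\log T_0,\ n_0k_0\log W_d\}.
\]
The second term is $\Omega(nk\log(en))$ by eq.\eqref{eq:W}, which suffices because $\bar s\le nk$.
\end{proof}

\paragraph{Gaining Equilibria.}
In a \emph{$t$-addition template}, each member has exactly $t$ solutions, and $2^{n_0t}$ different solution sets occur.

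\begin{lemma}[Addition templates]\label{lem:add}
For every integer $s\ge1$, there is a $t$-addition template with $1\le t\le s$ and $t=\Omega(\min\{s,\ k(k+\log n)\})$.
\end{lemma}

\begin{proof}
We give two ways to attach an arbitrary $n_0$-bit label to each of $t$ addresses.

First, let $d\le k_0$ and $H\le\log_2W_1$ be powers of two.
The inputs encode $(j,i)\in[d]\times[H]$.
Build the fixed gates $1[j=j',\ v_i=1]$ for all $j'\in[d]$ and $v\in\{0,1\}^H$, at cost $O(2^H(H+d))=O(k_0W_1^2)=O(n_0)$.
Add $n_0$ unmarked variable gates with constant guard $1$.
Each is a disjunction of $d$ of the fixed gates, with one freely chosen $v$ for each $j'$.
At input $(j,i)$, its value is the $i$th bit of the vector chosen for $j$.
This is a $dH$-addition template.

Second, assume $k_0\ge2$, and let $G,d\le k_0$ be powers of two.
The inputs encode $(g,j)\in[G]\times[d]$ and $n_0/k_0$ numbers $y_i\in\{0,\dots,2^{k_0}-1\}$.
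Choose arbitrary values $f(g,i,j)$ in the same range.
For each $g'\in[G]$ and each $i$, use two marked variable gates with guard $1[g=g']$ and conditions $y_i>f(g',i,j)$ and $y_i<f(g',i,j)$.
Each condition is linear in the $k_0$ bits of $y_i$ and the $d$ indicators of $j$.
There are $2Gn_0/k_0\le2n_0$ such gates, and they force $y_i=f(g,i,j)$ for all $i$.
This is a $Gd$-addition template.

Together, the constructions cover every power of two $t\le\max\{k_0^2,\ \frac12k_0\log_2W_1\}$.
By eq.\eqref{eq:W}, this maximum is $\Omega(k^2+k\log(en/k))=\Omega(k(k+\log n))$.
\end{proof}

\paragraph{Necessary Samples for PSNE Recovery.}
We now embed the templates in games with exactly $r$ equilibria.

\begin{theorem}[Necessary samples for PSNE recovery]\label{thm:nece}
There is an absolute constant $c>0$ with the following property.
Let $2\le k\le n-1$, let $r,s$ be integers with $1\le s\le cr$ and $r\le2^{cn}$, let $q$ be any signal level, and let $\delta\in(0,1/8]$.
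Consider any learner that knows these parameters and maps $m$ samples to a set $\Ch\subseteq\A$.
If $m\le c\,m_\star$, then for some $C\in\CS$ of size $r$,
\[
\P\big[\,|\Ch\triangle C|\ge s\,\big]>\delta .
\]
\end{theorem}

\begin{proof}
Suppose that the learner fails with probability at most $\delta$ on every $C\in\CS$ of size $r$.
We show that $m=\Omega(m_\star)$.
For small $c$, the inequalities $1/c\le r\le2^{cn}$ ensure that $n_0\ge4$ and $r\le2^{n_0}$.

\emph{Parameters.}
Fix a constant $\theta\in(0,1)$ such that $(eT/\theta)^\theta\le T^{c_0/4}$ for all $T\ge2$.
Let $T_0$ be the largest power of two that is at most $\theta r/(3s)$.
If $c\le\theta/6$, then $T_0\ge2$ and $\log T_0=\Omega(\log(er/s))$.

We treat two templates in parallel.
For the removal template of Lemma~\ref{lem:remove}, index members by their rejected sets $B$; here $t\log T=\Omega(E_-)$.
For the addition template of Lemma~\ref{lem:add}, index members by their solution sets $B$ and put $T=2^n$; here $t\log T=\Omega(E_+)$.
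In both cases we have at least $T^{c_0t/2}$ sets $B$ of size $t$, in a universe of size at most $tT$.
Let $b=\lceil2s/(\theta t)\rceil$.
Since $t\le s$,
\begin{equation}\label{eq:bt}
bt\le3s/\theta\le r/T_0\le r/2 .
\end{equation}

\emph{Padding.}
Let $r_0=r-bt(T-1)$ for removal and $r_0=r-bt$ for addition.
Both are nonnegative by eq.\eqref{eq:bt}.
Add an input bit $\sigma$ and an input number $\nu\in\{0,\dots,2^{n_0}-1\}$.
Replace every guard $\xi$ by $\xi\wedge\sigma$.
Add the marked gates
\[
\sigma\wedge1[\nu\ge b],\qquad \neg\sigma\wedge1[\nu\ge r_0],\qquad \neg\sigma\wedge x\ \text{ for each old input bit }x.
\]
The circuit still has $O(n_0)$ bits.
With $\sigma=0$ it has $r_0$ solutions, which are common to all members.
With $\sigma=1$ it has $b$ copies of each old solution, and the new bits of a copy depend only on $\nu$ and the old solution.
In total it has $r$ solutions.

\emph{From circuits to games.}
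We fix $c_0$ small enough that the padded circuits have at most $n/3$ bits.
Name two actions of each player $0$ and $1$, and make all other actions strictly dominated through the unary potentials.
Assign one player to each bit, and read player $j$ as the bit $1[x_j=1]$.
An input player is indifferent between $0$ and $1$.
The player $i$ of a gate $1[\ell>0]$ receives the polymatrix payoff $1[x_i=1]\,\ell$, where the constant term of $\ell$ is lowered slightly so that $\ell$ never vanishes.

For each marked gate with value $x$, use two more players whose unique best responses are $y=x\wedge\neg y'$ and $y'=y$.
These equations force $y=y'=0$ when $x=0$, and have no solution when $x=1$.
All unused players strictly prefer $0$.
Each player has at most $k$ parents, and the PSNE are exactly the solutions extended by zeros.

We obtain sets $C_B\in\CS$ of size $r$ with $|C_B\triangle C_{B'}|=b|B\triangle B'|$.
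For removal, there is a set $U$ that contains every $C_B$, with $|U\setminus C_B|=bt$.
For addition, there is a set $U$ contained in every $C_B$, with $|C_B\setminus U|=bt$.

\emph{Packing.}
For a given $B$, the number of $B'$ with $|B\triangle B'|\le\theta t$ is at most
\[
\sum_{i\le\theta t}\binom{tT}{i}\le(eT/\theta)^{\theta t}\le T^{c_0t/4}.
\]
A greedy choice thus gives $D\ge T^{c_0t/4}$ sets $C_B$ at pairwise distance more than $b\theta t\ge2s$.
In particular $D\ge2$.
Draw $B$ uniformly from this packing, and let $S$ be a dataset drawn from the corresponding distribution $P_B$.
Rounding $\Ch$ to the nearest $C_B$ identifies $B$ with error probability at most $\delta\le1/8$.
The binary entropy of $1/8$ is less than $\frac58\log2$, so Fano's inequality \cite{Tsybakov09} bounds the mutual information by
\begin{equation}\label{eq:fano}
\mathbb I(B;S)\ge\tfrac78\log D-\tfrac58\log2\ge\tfrac14\log D=\Omega(t\log T).
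\end{equation}

\emph{Information.}
Let $P_U$ be the distribution proportional to $p_1$ on $U$ and to $p_0$ off $U$.
As for any reference distribution, $\mathbb I(B;S)\le m\max_B\KL(P_B\|P_U)$.
For removal, the normalizing constant is $1+bt\Delta$, and eq.\eqref{eq:log} gives
\[
\KL(P_B\|P_U)=\log(1+bt\Delta)-btp_0\log\frac{p_1}{p_0}\le bt\Big(\Delta-\frac{p_0\Delta}{p_1}\Big)=bt\,\eta_- .
\]
For addition, it is $1-bt\Delta$, and eq.\eqref{eq:log} gives
\[
\KL(P_B\|P_U)=\log(1-bt\Delta)+btp_1\log\frac{p_1}{p_0}\le bt\Big(p_1\log\frac{p_1}{p_0}-\Delta\Big)\le bt\,\eta_+ .
\]
With eqs.\eqref{eq:bt} and \eqref{eq:fano}, we get $m=\Omega(E_-/(s\eta_-))$ and $m=\Omega(E_+/(s\eta_+))$.

\emph{Confidence.}
Take two members $B,B'$ of the removal packing.
Since $bt\eta_-\le rp_1/2\le1/2$, their Hellinger affinity satisfies
\[
\rho=\sum_\x\sqrt{P_B(\x)P_{B'}(\x)}=1-|C_B\setminus C_{B'}|(\sqrt{p_1}-\sqrt{p_0})^2\ge1-bt\eta_-\ge e^{-2bt\eta_-}.
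\]
By Le Cam's inequality \cite{Tsybakov09}, the two error probabilities of any test based on $m$ samples sum to at least $\rho^{2m}/2$.
Thus $4\delta\ge e^{-4mbt\eta_-}$, and $\delta\le1/8$ gives $m=\Omega(\log(1/\delta)/(s\eta_-))$.
The three bounds together give $m=\Omega(m_\star)$, and decreasing $c$ if necessary completes the proof.
\end{proof}

\paragraph{Remark.}
Lemmas~\ref{lem:count} and~\ref{lem:add}, with the conversion to games above, show that $\log|\CS|=\Theta(nk(k+\log n))$ for $k\ge2$ and large $n$.
For $k=\Theta(n)$ this is $\Theta(n^3)$.
The count $e^{O(n^2\log n)}$ stated for dense graphs in \cite[Lemma~1]{Honorio16} is therefore too small.
The last step of its proof bounds the size of a family by an exponential in its VC dimension, which fails in general.
Our proofs do not use that lemma.

\section{Concluding Remarks}

Theorems~\ref{thm:suff} and~\ref{thm:nece} match at every signal level for $k\ge2$, $s\le cr$, $r\le2^{cn}$ and $\delta\le1/8$.
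The upper bound also covers $k=1$, all $s\le r$ and all $r\le N/2$, but we do not claim that it is tight there.
We have not optimized the constants or their dependence on the number of actions.
We also do not address computationally efficient estimators, or noise that corrupts each player's action separately.

\end{document}
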